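# On the Stability of Backward Regression: Decision Boundaries without a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy algorithms for subset selection are standard tools in signal processing and statistics, and their output is often read as a list of relevant variables. We ask how far a noisy target typically lies from the nearest decision boundary, where this list changes. The known efficiently computable guarantees for Backward Regression bound this distance only for nearly sparse targets, and they vanish with the smallest singular value of the dictionary.

We prove a guarantee that holds for every real dictionary of full column rank. With $m$ atoms, Gaussian noise and a polynomial signal-to-noise ratio, the entire deletion order typically survives all perturbations of size $m^{-O(\log m)}$ times the noise level. No polynomial bound is possible: on some dictionaries the typical distance is $m^{-\Omega(\log\log m)}$. Notably, the guarantee fails for magnitude pruning, Forward Regression, Orthogonal Matching Pursuit and even exhaustive search. For each of them, the typical distance can be $2^{-\Omega(m)}$.

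## 1. Introduction

Subset selection is used across the sciences to decide which of many candidate variables explain an observation. Given a dictionary $\Phi=[\varphi_1,\dots,\varphi_m]\in\mathbb R^{n\times m}$, a target $y$ and a sparsity $k$, the task is to solve

$$\min_{|\mathcal A|=k}\|r_{\mathcal A}\|,\qquad r_{\mathcal A}=(I-\Phi_{\mathcal A}\Phi_{\mathcal A}^+)\,y .$$

Since exhaustive search is expensive, the *active set* $\mathcal A$ is usually found greedily. Backward Regression (BR) starts with all atoms and repeatedly deletes the one whose removal least increases the residual. Least-Absolute Coefficient Elimination (LACE), a form of magnitude pruning, deletes the atom whose least-squares coefficient is smallest in magnitude. Forward Regression (FR) starts with no atoms and adds the one that most decreases the residual. Orthogonal Matching Pursuit (OMP) adds the one most correlated with the residual.

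Ament and Gomes [1] showed that BR and LACE tolerate perturbations of a sparse signal up to a size proportional to $\sigma_{\min}(\Phi)$. This leaves open what happens on a severely ill-conditioned dictionary, where any realistic noise exceeds the bound. Ill-conditioning can ruin recovery, but can it also make the selected subset depend on remote digits of a *typical* target?

We show that the answer depends on the algorithm. Only BR is protected from exponential sensitivity, and its worst-case sensitivity is superpolynomial but at most quasi-polynomial. In particular, the two backward algorithms, which share one recovery guarantee, differ greatly in stability.

## 2. Prior Work

We first recall the geometric view of the backward algorithm.

**Definition 2.1 (Bisector).** The bisector of two subspaces is the set of points equidistant from them.

Couvreur and Bresler [2] identified the decision boundaries of BR with pieces of the bisectors of $\operatorname{col}(\Phi_{\mathcal A\setminus i})$ and $\operatorname{col}(\Phi_{\mathcal A\setminus j})$. Their recovery guarantee involves the distance to exponentially many bisectors. The following bound is explicit.

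**Theorem 2.2 (Ament and Gomes [1]).** *Let $\Phi$ have full column rank and let $x$ have support $\mathcal S$. If $\|\epsilon\|<\frac12\sigma_{\min}(\Phi)\min_{i\in\mathcal S}|x_i|$, then BR and LACE with sparsity $|\mathcal S|$ recover $\mathcal S$ from $\Phi x+\epsilon$.*

The refinement in [3] also vanishes with $\sigma_{\min}(\Phi)$.

The instability of subset selection was emphasized by Breiman [4]. Bastounis, Cucker and Hansen [5] studied the distance to a change of support for the Lasso with random data. Selection events of FR are described by polyhedra in [6]. Our noise model is that of smoothed analysis [7]. In this model, optimality gaps and stability radii have been bounded for linear objectives over binary vectors [8, 9], where the boundaries have normals with entries $0,\pm1$. Bisectors have no such structure, and we know of no earlier bound on the distance to them that is uniform over dictionaries.

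Our proofs borrow three ideas: Leamer's sign rule for restricted least squares [10], the weights in Wilkinson's analysis of complete pivoting [11], and repeated folding, as used by Ben-Tal and Nemirovski [12] to approximate a disc with few inequalities.

## 3. Main Results

We state the results for the backward algorithm first and prove them afterwards. Throughout, $\Phi$ is real with full column rank, $m\ge2$, arithmetic is exact, and

$$y=\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,I).$$

The signal $\mu$ need not be sparse. Distances are measured in units of the noise level.

### 3.1 Theoretical Guarantees

**Definition 3.1 (Margin).** If an algorithm returns the set $\mathcal S_k(y)$ at sparsity $k$, its margin is

$$\operatorname{mar}_k(y)=\inf\{\|y'-y\|:\mathcal S_k(y')\ne\mathcal S_k(y)\}.$$

Ties may be broken arbitrarily.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every $\Phi$, every $\mu$ and every $0<\eta<1$, Backward Regression satisfies*

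$$\mathbb P\Big(\min_k\operatorname{mar}_k(y)<\eta\Big)\le\eta\,\big(m+\|\mu\|+\log(1/\eta)\big)^{C\log m}.$$

The dictionary enters only through its number of columns. Rescaling and taking $\eta=m^{-C'\log m}$ for a large constant $C'$ gives the following.

**Corollary 3.3.** *Fix $a\ge0$, and let $y=y_0+m^{-a}\epsilon$ with $\|y_0\|\le1$. With probability at least $1-1/m$, rounding the entries of $y$ to $O(\log^2m+\log n)$ binary places changes no deletion of Backward Regression.*

One might expect a sharper analysis to give a polynomial bound. Our second result rules this out.

**Theorem 3.4.** *There is a constant $c>0$ with the following property. For infinitely many $m$, there are a dictionary with $m$ linearly independent unit-norm atoms, a sparsity $k$, and a signal with $\|\mu\|\le m^5$ for which Backward Regression satisfies*

$$\mathbb P\big(\operatorname{mar}_k(y)\le m^{-c\log\log m}\big)\ge1-1/m .$$

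### 3.2 Proof of the Guarantee

The algorithm sees only the projection of $y$ onto $\operatorname{col}(\Phi)$, so we may assume $n=m$. For $i\in\mathcal A$, let $v_{\mathcal A,i}$ be the unit vector in $\operatorname{col}(\Phi_{\mathcal A})$ that is orthogonal to $\operatorname{col}(\Phi_{\mathcal A\setminus i})$ and has $\langle v_{\mathcal A,i},\varphi_i\rangle>0$. Deleting $i$ raises the squared residual by $\langle v_{\mathcal A,i},y\rangle^2$. The bisector for $i$ and $j$ therefore consists of the two hyperplanes

$$(v_{\mathcal A,i}\pm v_{\mathcal A,j})^\perp. \tag{3.1}$$

Run BR until no atom is left. Let $i_t$ be the $t$-th deleted atom, let $\mathcal A_t$ be the active set after $t$ deletions, and put $z_t=|\langle v_{\mathcal A_{t-1},i_t},y\rangle|$. For any fixed deletion order, the vectors $v_{\mathcal A_{t-1},i_t}$ are orthonormal.

**Lemma 3.5 (Leamer [10]).** *Let $i\neq j$ lie in $\mathcal A$ and let $s=\pm1$. If $s\langle v_{\mathcal A,j},y\rangle>|\langle v_{\mathcal A,i},y\rangle|$, then $s\langle v_{\mathcal A\setminus i,j},y\rangle>0$.*

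*Proof.* The vectors $v_{\mathcal A,i}$ and $v_{\mathcal A\setminus i,j}$ form an orthonormal basis of the orthogonal complement of $\operatorname{col}(\Phi_{\mathcal A\setminus\{i,j\}})$ in $\operatorname{col}(\Phi_{\mathcal A})$. Hence $v_{\mathcal A,j}=\rho\,v_{\mathcal A,i}+\rho'v_{\mathcal A\setminus i,j}$ with $\rho^2+\rho'^2=1$. Pairing with $\varphi_j$ gives $\rho'>0$, and pairing with $sy$ gives the claim. ∎

Since $|\rho|<1$, ties have probability zero.

A *cell of depth* $t<m$ is specified by a sequence $i_1,\dots,i_t$ and signs $s_j$ for $j\in\mathcal A_t$. It consists of the targets on which BR begins with these deletions, without ties, and for which $s_j\langle v_{\mathcal A_0,j},y\rangle>0$ for all $j\in\mathcal A_t$. The cells of each depth partition $\mathbb R^m$ up to a null set.

On such a cell $\mathcal C$, Lemma 3.5 gives $s_j\langle v_{\mathcal A_l,j},y\rangle>0$ for all $j\in\mathcal A_t$ and $l\le t$. Adding a positive multiple of $s_j\varphi_j$ to $y$ thus raises the cost of deleting $j$ in each of the first $t$ steps, and changes no other cost. Consequently,

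$$\mathcal C+\operatorname{cone}\{s_j\varphi_j:j\in\mathcal A_t\}\subseteq\mathcal C. \tag{3.2}$$

This cone consists of the $h\in\operatorname{col}(\Phi_{\mathcal A_t})$ with $s_j\langle v_{\mathcal A_t,j},h\rangle\ge0$ for all $j\in\mathcal A_t$. Its inradius is

$$\iota_{\mathcal C}=\max_{u\in\operatorname{col}(\Phi_{\mathcal A_t}),\ \|u\|=1}\ \min_{j\in\mathcal A_t}s_j\langle v_{\mathcal A_t,j},u\rangle>0 .$$

Set $R=\|\mu\|+\sqrt m+\sqrt{2\log(1/\eta)}$ and $G=\{y:\|y-\mu\|\le R\}$. Gaussian concentration gives $\mathbb P(G^c)\le\eta$, and $\|y\|\le2R$ on $G$. Taking $u$ proportional to the projection of $y$ onto $\operatorname{col}(\Phi_{\mathcal A_t})$ shows that

$$z_{t+1}\le2R\,\iota_{\mathcal C}\qquad\text{on }\mathcal C\cap G. \tag{3.3}$$

So an expensive deletion certifies a wide cone. A wide cone, in turn, keeps the target spread out.

**Lemma 3.6.** *Let $\mathcal C$ have depth $t$, and let $Q$ have $r$ orthonormal columns in $\operatorname{col}(\Phi_{\mathcal A_t})$. The measure $E\mapsto\mathbb P(y\in\mathcal C\cap G,\ Q^\top y\in E)$ has density at most*

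$$e^4\,\mathbb P(\mathcal C)\left(\frac{R\sqrt r}{2\iota_{\mathcal C}}\right)^r .$$

*Proof.* Let $f$ be this density and let $\bar f$ be the density without the restriction to $G$. Both are obtained by integrating over the fibers of $Q^\top$. Let $u$ attain $\iota_{\mathcal C}$ and put $\beta=\iota_{\mathcal C}/(R\sqrt r)$.

For $\xi'\in[-\beta,\beta]^r$, the vector $h=u/R+Q\xi'$ lies in the cone of (3.2) and has norm at most $2/R$. Translation by $h$ maps $\mathcal C\cap G$ into $\mathcal C$. On $G$, it multiplies the Gaussian density by at least $e^{-2-2/R^2}\ge e^{-4}$. Hence

$$\bar f(\xi+Q^\top u/R+\xi')\ge e^{-4}f(\xi).$$

Integrating over $\xi'$ gives $\mathbb P(\mathcal C)\ge e^{-4}(2\beta)^rf(\xi)$. ∎

We now combine the two facts to show that no deletion is very cheap. For $0<\delta\le1$, put

$$\zeta_t=\max(z_t,\delta),\qquad \ell=1+\log(2R/\delta),\qquad M=2m^{3/2}R^2\ell .$$

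**Lemma 3.7.** $\ \mathbb E\big[\mathbf 1_G/\min_t\zeta_t\big]\le e^4mM^{2+\log m}$.

*Proof.* Fix $T\le m$ and define

$$X=\prod_{l=1}^T\frac1{\zeta_l},\qquad Y_r=\prod_{l=T-r+1}^T\frac{z_{T-r+1}}{\zeta_l}\quad(2\le r\le T).$$

Note that $\int_{-2R}^{2R}d\xi/\max(|\xi|,\delta)=2\ell$. Summing over the at most $m^T$ deletion sequences, each of which gives $T$ independent Gaussian coordinates, we get

$$\mathbb E[\mathbf 1_GX]\le(2m\ell/\sqrt{2\pi})^T\le M^T .$$

For $Y_r$, sum over the cells $\mathcal C$ of depth $T-r$ and the at most $m^r$ choices of the next $r$ deletions. By (3.3) and Lemma 3.6, the inradius cancels:

$$\mathbb E[\mathbf 1_GY_r]\le\sum_{\mathcal C}m^r(2R\iota_{\mathcal C})^r\,e^4\,\mathbb P(\mathcal C)\left(\frac{R\sqrt r}{2\iota_{\mathcal C}}\right)^r(2\ell)^r\le e^4M^r .$$

Let $E_T$ be the event that $T$ is the first index minimizing $\zeta_t$. On $E_T$ we have $z_l=\zeta_l$ for all $l<T$. If $\Gamma_r$ denotes the geometric mean of $\zeta_{T-r+1},\dots,\zeta_T$, it follows that $Y_r=(\Gamma_r/\Gamma_{r-1})^{r(r-1)}$. Therefore

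$$\frac1{\zeta_T}=X^{1/T}\prod_{r=2}^TY_r^{1/(r(r-1))}\qquad\text{on }E_T .$$

The exponents are Wilkinson's weights, and they sum to one. Hölder's inequality yields

$$\mathbb E[\mathbf 1_{G\cap E_T}/\zeta_T]\le e^4M^{1+\sum_{r=2}^T1/(r-1)}\le e^4M^{2+\log m}.$$

Summing over $T$ completes the proof. ∎

*Proof of Theorem 3.2.* Let $\Lambda=m+\|\mu\|+\log(1/\eta)$, so that $R\le2\Lambda$. Take $\delta=2e^4m^2R^2\eta$. If $\delta>1$, the claimed bound exceeds one for large $C$, so assume $\delta\le1$.

If some margin is below $\eta$, then $y$ is within $\eta$ of a hyperplane (3.1) belonging to one of its own active sets $\mathcal A_t$. A cell $\mathcal C$ of depth $t$ determines at most $m^2$ such hyperplanes. By Lemma 3.6 with $r=1$, the probability that $y$ lies in $\mathcal C\cap G$ and within $\eta$ of one of them is at most

$$\mathbb P(\mathcal C)\min\left(1,\frac{\delta}{2R\iota_{\mathcal C}}\right). \tag{3.4}$$

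By (3.3), the minimum is at most $\delta/\zeta_{t+1}$ on $\mathcal C\cap G$. The sum of (3.4) over all cells of depth $t$ is thus at most $\mathbb P(G^c)+\delta\,\mathbb E[\mathbf 1_G/\zeta_{t+1}]$. Summing over $t$ and applying Lemma 3.7,

$$\mathbb P\Big(\min_k\operatorname{mar}_k(y)<\eta\Big)\le(m+1)\eta+e^4m^2\delta M^{2+\log m}.$$

Since $\ell\le\Lambda$, both $M$ and $\delta/\eta$ are bounded by fixed powers of $\Lambda$. ∎

The proof bounds the distance to the $O(m^3)$ hyperplanes met along the actual run. This distance is computable in polynomial time, so stability can be certified after the fact.

### 3.3 Proof of the Superpolynomial Example

**Dual form.** Consider a finite family $\mathcal W$ of vectors and a starting point $y$. The *projection process* keeps a subspace $V$, initially the whole space, and the current point $P_Vy$. Each step deletes the remaining vector $w$ of least *score*

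$$|\langle w,P_Vy\rangle|\,/\,\|P_Vw\|$$

and replaces $V$ by $V\cap w^\perp$. This moves the current point by a distance equal to the score. We call a run *clean* if, in each step, the minimizer is unique and every remaining vector has $P_Vw\ne0$. We will use that

$$\operatorname{score}(w)\ge\langle w',P_Vy\rangle/\|w'\|\qquad\text{whenever }w-w'\perp V. \tag{3.5}$$

Suppose the vectors are the independent columns of a matrix $W$, and let $\Phi=W(W^\top W)^{-1}$. The remaining vectors $P_Vw_i$ are then the dual basis of the active atoms. Hence $\langle w_i,P_Vy\rangle$ is the least-squares coefficient of atom $i$, and $P_Vw_i/\|P_Vw_i\|=v_{\mathcal A,i}$. So the process is BR on $\Phi$. Without the denominator in the score, it is LACE.

**Lifting.** Any $m$ vectors $w_i$ become independent when replaced by $(w_i,\tau e_i)$, with $m$ new coordinates and $\tau>0$. We extend $\mu$ by zeros. Along a clean run the deleted vectors are independent, so all scores are continuous at $\tau=0$. If $y$ and $y'$ have clean runs with different outputs, then so do $(y,\xi)$ and $(y',\xi)$, for each fixed $\xi$ and all small $\tau$. By Fatou's lemma, a lower bound on the probability that such a $y'$ exists within a given distance of $y$ passes to the lifted family, with arbitrarily small loss.

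**The construction.** We build a recursive quantizer. Each level rounds the directions of blocks of noise to a net. It hands the rounding errors, which are $K$ times smaller, to the next level, which has one sixth of the dimension. The difficulty is that the losers of a near tie acquire small scores, so they would be deleted before the next level starts. Each winner therefore triggers many short steps that push the point away from the losers.

Let $K$ be a sufficiently large even integer, and set

$$B=K^8,\qquad d=B/2,\qquad \theta=\frac1{100K},\qquad \rho_j=\frac1{4\cdot200^j}.$$

Coordinates come in blocks of size $B$, and $\|\cdot\|_*$ is the largest Euclidean norm of a block.

**Lemma 3.8.** *For each $j\ge0$ there are a family $\mathcal W_j$ in a space of $6^j$ blocks, a center $\mu_j$ with $\|\mu_j\|_*\le2K^4$, and an integer $t_j$, such that the following hold on $U_j=\{y:\|y-\mu_j\|_*\le\rho_j\}$.*

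*(a) $\langle w,y\rangle>0$ for all $w\in\mathcal W_j$ and $y\in U_j$.*

*(b) For almost every $y\in U_j$, the first $t_j$ steps are clean, delete vectors of score at most $2K^2$, and keep $\|P_Vy-y\|_*\le2K^4$.*

*(c) If the set deleted in these steps is almost everywhere constant on a Euclidean ball in $U_j$, then the ball has radius at most $\theta^j$.*

*Moreover, $6^jB\le|\mathcal W_j|\le6^j(4K)^B$ for $j\ge1$.*

*Proof.* For $j=0$, take the empty family, $\mu_0=0$ and $t_0=0$. Now suppose level $j$ is given. Below, $\lambda>0$ is sufficiently small. Constants in $O(\lambda)$ may depend on $K$ and on level $j$, but not on $y\in U_{j+1}$.

*The space.* Split each old block into two halves of size $d$. To each half assign a *unit* of three new blocks.

- The first block has center $0$. We write $u$ for the component of $y$ in it.
- The second has basis $p_1,\dots,p_B$ and center $(\sqrt2K^4+K^2/\sqrt2)\,o$, where $o=B^{-1/2}\sum_ip_i$.
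- The third has $e,g,h,f_1,\dots,f_d$ among its basis vectors. Its center is $K^2e+K^2g+K^4h+\sum_if_i$.

These centers define $\mu_{j+1}$, and each has norm at most $2K^4$.

*The vectors.* Fix a unit. Let $\mathcal Z$ be a maximal $1/K$-separated set of unit vectors in its first block. The usual volume bound gives $2\le|\mathcal Z|\le(3K)^B$. Let $\bar\mu\in\mathbb R^d$ be the half-block of $\mu_j$ assigned to the unit, and put $\beta=\theta K^{-4}\bar\mu$, so that $\|\beta\|\le2\theta$.

For $c\in\mathcal Z$, choose a matrix $R_c$ with $d$ orthonormal rows that lie in the first block and are orthogonal to $c$. Then

$$L_c=\beta h^\top+(I-\beta\beta^\top)^{1/2}R_c$$

has orthonormal rows $l_{c,1},\dots,l_{c,d}$. With $a_c=(e+c)/\sqrt2$, define

$$q_c=e-c,\qquad p_{c,i}=p_i-\frac{o}{\sqrt B}+\frac{o-a_c}{\sqrt{2B}},\qquad f_{c,i}=f_i-\lambda\,l_{c,i}.$$

The $p_{c,i}$ are the images of the $p_i$ under the isometry that sends $o$ to $(o-a_c)/\sqrt2$ and fixes its complement in the second block. For fixed $c$, all $1+B+d$ vectors are mutually orthogonal. Their inner products with $\mu_{j+1}$ are $K^2$, $1$ and $1+O(\lambda)$, respectively. On $U_{j+1}$ these values change by less than $0.01$.

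The *cluster* of $c$ consists of $q_c$, the vectors $q_c+\lambda p_{c,i}$, and the vectors $q_c+\lambda f_{c,i}$. Let $F$ be the matrix whose rows are the $f_i$ of all units, so that $F$ maps the new space onto the old one. The family $\mathcal W_{j+1}$ consists of

- all clusters of all units,
- the vector $g$ of one fixed unit, called the *guard*,
- the *guarded* vectors $g+\lambda F^\top w$ for $w\in\mathcal W_j$.

Property (a) holds for small $\lambda$. The bounds on the size follow from

$$|\mathcal W_{j+1}|=|\mathcal W_j|+1+2\cdot6^j|\mathcal Z|(1+B+d).$$

*First phase: rounding.* As long as only cluster vectors are deleted, the units evolve independently. During this time, the guard and the guarded vectors have scores at least $K^2-1$, by (3.5).

In an untouched unit, $q_c$ has a smaller score than the rest of its cluster. Indeed, the term in $\lambda$ adds at least $\lambda/2$ to the numerator of the score and only $O(\lambda^2)$ to the denominator. So the least score in the unit belongs to the $q_c$ that maximizes $\langle c,u\rangle$, and it is at most $(K^2+1)/\sqrt2<K^2-1$.

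Once $q_c$ is deleted, the rest of its cluster projects to $\lambda p_{c,i}$ and $\lambda f_{c,i}$. By orthogonality, their scores stay in $[1/2,3/2]$ until they are deleted. Meanwhile, the first block of the current point is $u+\alpha c+O(\lambda)$. Deleting $q_c$ contributes $\langle q_c,y\rangle/2\ge K^2/3$ to $\alpha$. Deleting $q_c+\lambda p_{c,i}$ contributes $\langle p_{c,i},y\rangle/(2\sqrt B)\ge1/(4K^4)$.

Call the vectors in the other clusters of this unit *losers*. A loser in the cluster of $c'$ equals $q_c+w'$ with $w'=c-c'+O(\lambda)$. We have $\langle c-c',u\rangle\ge0$ and $\langle c-c',c\rangle=\|c-c'\|^2/2$. So by (3.5), its score is at least

$$\frac{\langle w',P_Vy\rangle}{\|w'\|}\ge\frac{\alpha}{2K}-O(\lambda). \tag{3.6}$$

This exceeds $3/2$ as soon as $q_c$ is deleted, and it exceeds $K^3/8$ once the cluster of $c$ is exhausted. Therefore the process exhausts exactly one cluster in every unit before it deletes anything else. Ties for the least score can occur only between nonparallel projections, hence only on a null set.

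*Second phase: handing over.* Stack the selected matrices $L_c$ into $L$, and put

$$J=(L+\lambda F)/\sqrt{1+\lambda^2}.$$

The rows of $J$ are orthonormal, lie in $V$, and are orthogonal to $g$. From $(1+\lambda^2)f_i=f_{c,i}+\lambda(l_{c,i}+\lambda f_i)$ we obtain

$$P_V(g+\lambda F^\top w)=g+\lambda'J^\top w,\qquad \lambda'=\lambda^2/\sqrt{1+\lambda^2}. \tag{3.7}$$

By maximality of $\mathcal Z$, the selected $c$ is within $1/K$ of $u/\|u\|$, so $\|R_cu\|\le\rho_{j+1}/K$. It follows that $\|L_cy-\theta\bar\mu\|\le(2\theta+1/K)\rho_{j+1}$. Combining the two halves of each old block,

$$\|Jy-\theta\mu_j\|_*\le1.5\,\rho_{j+1}/K+O(\lambda)\le2\rho_{j+1}/K=\theta\rho_j .$$

Thus $Jy/\theta\in U_j$. By (a) at level $j$ and compactness, $\langle w,Jy\rangle$ is bounded below by a positive constant independent of $\lambda$. In (3.7), the second term therefore adds order $\lambda'$ to the numerator of the score and $O(\lambda'^2)$ to the denominator. So the guard is deleted next, with score at most $K^2+1$.

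*Third phase: recursion.* The guarded vectors now project to $\lambda'J^\top w$. They follow the process of $\mathcal W_j$ started at $Jy/\theta$, scaled by $\theta$ and embedded by $J^\top$. For $t_j$ steps, that process deletes vectors of score at most $2\theta K^2$ and displaces each unit by at most $2\theta K^4=K^3/50$. The left side of (3.6) thus stays above $K^3/10$, and no loser interferes.

Let $t_{j+1}$ be the total length of the three phases. There are finitely many possible maps $J$, all surjective, so exceptional null sets pull back to null sets. The displacement of a unit is at most

$$3K^2+\tfrac32\sqrt{B+d}+K^3/50\le2K^4 .$$

This proves (b).

For (c), suppose the deleted set is almost everywhere constant on a ball of radius $\eta$ in $U_{j+1}$. This set determines every selected $c$, and hence $J$. The map $J/\theta$ sends the ball onto a ball of radius $\eta/\theta$ in the closed set $U_j$. On that ball, the set deleted from $\mathcal W_j$ is almost everywhere constant. By induction, $\eta\le\theta^{j+1}$. ∎

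*Proof of Theorem 3.4.* Take $j=K^9$ and $m=|\mathcal W_j|$. For large $K$ we have $6^jB\le m\le7^j$. Hence the space has dimension at most $m$, and

$$\rho_j\ge\frac1{4m^3},\qquad \theta^j\le m^{-\log K/\log7},\qquad \log K=\Theta(\log\log m).$$

Set $\mu=m^4\mu_j$, so that $\|\mu\|\le m^5$, and set $\eta=2m^4\theta^j=m^{-\Omega(\log\log m)}$.

With probability at least $1-e^{-m}$ we have $\|\epsilon\|\le m/8$. The ball of radius $\eta$ around $y$ then lies in $m^4U_j$. The process is invariant under scaling of the starting point. So by (b) and (c), almost surely on this event, $y$ has a clean run and the ball contains a point whose clean run deletes a different set.

Lift the family, pass to its dual dictionary, and take $k=m-t_j$. Finally, normalize the atoms, which does not affect BR. ∎

## 4. Forward Algorithms and Magnitude Pruning

### 4.1 Motivation and Statement

Theorem 3.2 rests on two features of BR: its coefficients never change sign, and a thin cone forces a cheap deletion. LACE can change signs, and the forward algorithms ignore atoms with small scores. These differences allow them to carry out a binary search on one coordinate of the target.

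**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for each of FR, OMP, LACE and exhaustive search. For infinitely many $m$, there are a dictionary with $m$ linearly independent unit-norm atoms, a sparsity $k$, and a signal with $\|\mu\|\le m^5$ for which*

$$\mathbb P\big(\operatorname{mar}_k(y)\le2^{-cm}\big)\ge1-1/m .$$

On these same instances, Theorem 3.2 gives BR a typical margin of at least $m^{-O(\log m)}$.

### 4.2 Constructions

All spaces below have dimension $O(m)$, so $\|\epsilon\|\le m$ with probability at least $1-e^{-m}$ for large $m$. We consider targets with $\|y-\mu\|\le2m$. Take orthonormal vectors $e_1,\dots,e_b,e_p,e_q$, and write $y_1,\dots,y_b,p,q$ for the corresponding coordinates of $y$.

**Folding.** Suppose $|q|\le p$, and define

$$q_1=q,\qquad q_{j+1}=2|q_j|-p,\qquad s_j=\operatorname{sign}q_j .$$

Outside a null set, all $q_j$ are nonzero. For fixed $p$ and fixed signs $s_1,\dots,s_b$, the number $q_{b+1}\in[-p,p]$ is affine in $q$ with slope $\pm2^b$. So any change of $q$ by more than $2^{1-b}p$, within $[-p,p]$, changes the signs. For the three greedy algorithms it suffices to make the output determine these signs, with $m=O(b)$.

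For a small $\nu>0$, put

$$g_1=e_q,\qquad g_{j+1}=-2\nu^{-j}e_j-e_p,\qquad \psi_j^\pm=e_j\pm\nu^jg_j .$$

As $\nu\to0$, we have $\psi_j^\pm\to e_j$. Let $P$ be the projection onto the orthogonal complement of $\psi_1^{s_1},\dots,\psi_{j-1}^{s_{j-1}}$, and let $r=Py$. Orthogonality gives

$$\langle g_{i+1},r\rangle=2s_i\langle g_i,r\rangle-\langle e_p,r\rangle\qquad(i<j).$$

Since $\langle e_p,r\rangle\to p$ and $\langle e_q,r\rangle\to q$, we get $\langle g_i,r\rangle\to q_i$ for $i\le j$. Therefore

$$\langle\psi_j^\pm,r\rangle=y_j\pm\nu^j(q_j+o(1)),\qquad \langle\psi_i^{-s_i},r\rangle=-2\nu^i(|q_i|+o(1))\quad(i<j). \tag{4.1}$$

We verify each run for a fixed target and all small $\nu$. Fatou's lemma then supplies a single $\nu$, as it did for lifting.

**FR and OMP.** Use the $m=2b$ atoms $\psi_j^\pm$, normalized, with $k=b$ and

$$\mu=5m\,e_p+\sum_{j=1}^b5m(b-j+2)\,e_j .$$

Then $|q|<p\le7m$ and $y_1>\dots>y_b>\sqrt{p^2+q^2}$. FR maximizes $|\langle\psi,r\rangle|/\|P\psi\|$, and OMP maximizes $|\langle\psi,r\rangle|/\|\psi\|$.

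Suppose $\psi_i^{s_i}$ has been selected for each $i<j$. For $i\ge j$, both criteria tend to $y_i$ on the pair $\psi_i^\pm$. A leftover atom with $i<j$ lies in the span of $e_1,\dots,e_{j-1},e_p,e_q$, as does its projection. Its criterion is therefore at most $\sqrt{p^2+q^2}+o(1)$. So the next atom comes from pair $j$.

The two atoms of this pair have equal denominators, because $Pe_j=e_j$ and $e_j\perp g_j$. By (4.1), $\psi_j^{s_j}$ is selected. All these comparisons are strict, and no remaining atom has zero projection. Hence the atoms can be lifted to an independent family.

**LACE.** Negate the means of $y_1,\dots,y_b$. Add basis vectors $f_1,\dots,f_b$ whose coordinates have mean $5m$, and put $f_0=0$. We work in dual form, with the $4b$ vectors

$$a_j^\pm=f_{j-1}+\nu^{j^2}\psi_j^\pm,\qquad c_j^\pm=2a_j^\pm+\nu^{(j+1)^2}f_j .$$

Suppose $a_i^{s_i}$ and $c_i^{s_i}$ have been deleted for each $i<j$. They span the same space as $\psi_i^{s_i}$ and $f_i$ for $i<j$. By (4.1), the magnitudes of the remaining coefficients are as follows.

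- For index $i<j$, they have exact order $\nu^{i^2+i}$.
- For index $i>j$, they have exact order $1$, because of $f_{i-1}$.
- For $a_j^\pm$, they equal $\nu^{j^2}|y_j\pm\nu^j(q_j+o(1))|$. For $c_j^\pm$, they are asymptotically twice as large.

Since $y_j<0$, LACE deletes $a_j^{s_j}$. The coefficient of $c_j^{s_j}$ then has order $\nu^{(j+1)^2}$, while all others have order at least $\nu^{j^2+j}$. So $c_j^{s_j}$ is deleted next. After $2b$ steps, the active set determines all the signs. Lift the family and pass to its dual dictionary.

LACE is sensitive to column scaling, so normalization needs one more step. Scale the whole dictionary until all atoms have norm at most one. Complete each atom to unit norm with a multiple of a new basis vector $e'$. Then add the two atoms $e'$ and $\sqrt{1-\omega^2}\,e'+\omega e''$, where $e''$ is also new. While both are active, the old coefficients are unchanged. As $\omega\to0$, the two new coefficients diverge almost surely, so neither atom is deleted. Here $m=4b+2$ and $k=2b+2$.

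**Exhaustive search.** Use the $m=2b$ atoms $e_j\pm(2/3)^je_q$, with $k=b$ and $\mu=100m\sum_je_j$. Put $\beta_j=(2/3)^jy_j$. A subset that omits both atoms of some pair leaves a residual of norm at least $98m$. Every other subset is given by signs $s_1,\dots,s_b$ and leaves a residual of norm

$$\Big|q-\sum_js_j\beta_j\Big|\Big/\sqrt{1+\textstyle\sum_j(4/9)^j}.$$

We have $|q|\le2\beta_1$ and $\beta_j\le2\beta_{j+1}$. Choosing the signs greedily therefore makes the numerator at most $\beta_b$, and every optimal subset does at least as well. It follows that no optimal subset stays optimal when $q$ is shifted by $3\beta_b=2^{-\Omega(m)}$.

Now lift and normalize the atoms. Subsets that omit a pair still leave a residual of norm at least $98m$. The squared residuals of the other subsets converge to their old values plus a common term of at most $m^2$. So the conclusion persists, which completes the proof of Theorem 4.1. ∎

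## 5. Conclusion

We showed that the decision boundaries of Backward Regression stay a quasi-polynomial distance away from a typical noisy target, however ill-conditioned the dictionary is. We also showed that no polynomial bound holds, and that magnitude pruning, both forward algorithms and exhaustive search can be exponentially sensitive. These results concern perturbations of the target in exact arithmetic, and our examples are severely ill-conditioned by design. The precise worst-case exponent for Backward Regression, which lies between orders $\log\log m$ and $\log m$, remains open.
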